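# Moreau Enhancement of Centered Minimization Induced Penalties Can Be Polynomially Worse Than Best Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Moreau enhanced minimization induced (GME-MI) framework turns a convex seed function into a nonconvex penalty that keeps the least-squares cost convex. This paper asks how much can be gained by choosing the seed optimally. We construct matrices with $n$ columns on which every unconstrained GME-MI model that satisfies the overall convexity condition, and whose convex penalty is minimized at the origin, loses a factor $n^{\Omega(1)}$ to best subset selection. The loss occurs in the worst-case prediction error under a standard deterministic noise condition, in the approximation ratio, and in the optimal value. The seed may be arbitrarily expensive to compute. The convex envelope of the $\ell_0$-regularized cost has no such loss, so the obstruction is not convexity itself. We also study the optimal value of the one-dimensional denoising problem that counts jumps and kinks. The best GME-MI model approximates it from above within a factor $\Theta(\log n)$, whereas enhanced total generalized variation needs a factor $\Omega(n)$.

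## 1. Introduction

Sparse estimation would ideally be carried out by counting. Best subset selection penalizes the number of nonzero components, and its prediction error is proportional to the sparsity for every measurement matrix. Convex penalties replace the count by a tractable surrogate, at the price of shrinking large components.

The convex-nonconvex strategy reduces this shrinkage with a nonconvex penalty whose concavity is absorbed by the data-fidelity term. Its main tool is to subtract from a convex penalty its generalized Moreau envelope [2, 3, 4]. Kuroda [1] extended this construction to minimization induced (MI) penalties, which are partial minima of convex *seed functions*. The resulting GME-MI models include enhancements of the latent optimally partitioned $\ell_2/\ell_1$ penalty and of total generalized variation (TGV) [5].

Every finite convex function that is bounded below is an MI penalty, so the seed becomes a design variable with almost no restrictions. There is also a natural target. The convex envelope of the $\ell_0$-regularized cost comes from a convexity-preserving penalty [6, 7], and it gives the same fitted values as best subset selection for almost all data. This raises a question: with the best possible seed, how close can a GME-MI model come to this target?

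We answer the question for unconstrained models that satisfy the overall convexity condition of [1]. The contributions are as follows.

1. We show that the optimal value of any such model, plus a multiple of its envelope term, is convex up to an error controlled by the residuals (Lemma 3). The envelope term in turn grows at a rate controlled by the optimal value (Lemma 2).
2. We construct a matrix with $n$ columns on which every model whose MI penalty is minimized at the origin is worse than best subset selection by a factor $n^{\Omega(1)}$ (Theorem 1). The condition on the origin follows from the assumptions of [1]. The bound holds for the prediction error under worst-case admissible noise, for the approximation ratio, and for the optimal value. It uses no complexity assumption.
3. For one-dimensional denoising with the count of jumps and kinks that underlies TGV, we determine the best factor by which a model can approximate the combinatorial optimal value from above. This factor is $\Theta(\log n)$, while the TGV seed gives $\Omega(n)$ for every tuning (Theorem 2).

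### 1.1. Comparison With Related Work

The frameworks [1, 2, 3, 4] provide convexity conditions and convergent algorithms. The recent penalties of [8] reduce the bias of latent partition methods without a guarantee of overall convexity. To our knowledge, no earlier work bounds the performance of Moreau enhancement over all seeds.

Lower bounds for sparse regression are known for coordinate-separable penalties [9], for the preconditioned Lasso [10], and for classes of convex penalties under random designs [11, 12]. Fan and Guan [13] proved a polynomial loss for total variation denoising. Several of these results concern Gaussian noise, so they are not directly comparable with ours. Theorem 1 uses worst-case noise, but it allows penalties that are nonconvex, nonseparable, and tailored to the matrix.

Hardness results such as [14] restrict polynomial-time algorithms under complexity assumptions. They say nothing about seeds of exponential size. They also cannot separate Moreau enhancement from the convex envelope, which Theorem 1 does.

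We borrow several ideas. The equations in Section 4.2 follow the label-consistency constructions used for lattice problems [15, 16]. Unique-neighbor expansion is used as in expander codes [17]. Testing differences of convex functions along martingales appears in [18]. The upper bound in Theorem 2 uses Alpert's piecewise linear wavelets [19] with the minimax concave penalty [20].

### 1.2. Paper Organization

Section 2 defines the models and the benchmark. Section 3 derives the properties shared by all GME-MI models. Section 4 treats sparse regression, and Section 5 treats jumps and kinks. Section 6 concludes. Auxiliary proofs are given in the appendices.

## 2. Preliminaries

### 2.1. Notations and Tools in Convex Analysis

We write $[n]=\{1,\dots,n\}$. The Euclidean norm is $\|\cdot\|$, and $\|x\|_0$ is the number of nonzero components of $x$. The indicator vector of a set $S$ is $\mathbf 1_S$. For $A\in\mathbb R^{d\times n}$ and $w\in\operatorname{ran}A$, let
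$$c_A(w)=\min\{\|x\|_0 \mid Ax=w\}.$$
This function is lower semicontinuous, because its sublevel sets are finite unions of subspaces.

**Fact 1** ([21, Proposition 12.30 and Theorem 18.15]).

a) Let $\chi$ be proper, lower semicontinuous and convex. Then $z\mapsto\min_{v}[\chi(v)+\frac12\|z-v\|^2]$ is convex, and its gradient $z-\operatorname{prox}_\chi(z)$ is $1$-Lipschitz.

b) If $H\colon\mathbb R^d\to\mathbb R$ is convex with a $1$-Lipschitz gradient, then for all $y,z$,
$$\tfrac12\|\nabla H(y)-\nabla H(z)\|^2\le H(y)-H(z)-\langle\nabla H(z),y-z\rangle\le\tfrac12\|y-z\|^2 .$$

### 2.2. Class of GME-MI Models

An MI penalty has the form $\psi(u)=\min_\sigma\varphi(u,\sigma)$. Under [1, Assumption 1], it is finite, convex and bounded below [1, Lemma 2]. Conversely, every such $\psi$ arises from the seed $\psi(u)+|\sigma|$. We therefore work directly with $\psi$.

**Definition 1.** A *GME-MI model* for $A\in\mathbb R^{d\times n}$ consists of a convex function $\psi\colon\mathbb R^m\to\mathbb R$ that is bounded below, matrices $L$ and $B$, and $\lambda>0$, such that
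$$A^\top A-\lambda L^\top B^\top BL\succeq O. \tag{1}$$
Its penalty is
$$R(x)=\lambda\Big(\psi(Lx)-\inf_{v\in\mathbb R^m}\big[\psi(v)+\tfrac12\|B(Lx-v)\|^2\big]\Big),$$
and its *value* at $y\in\mathbb R^d$ is
$$V(y)=\inf_{x\in\mathbb R^n}\big[\|y-Ax\|^2+2R(x)\big]. \tag{2}$$
The model is *centered* if $\psi$ is minimized at the origin.

Condition (1) is the overall convexity condition of [1, Theorem 1], and (2) is twice the cost used there, without a constraint set. The dimension $m$ is arbitrary, and all ingredients may depend on $A$. The choice $B=O$ gives convex regularization.

The algorithm of [1] assumes a symmetry of the seed [1, Assumption 3(i)] that makes $\psi$ even. All models covered by that algorithm are therefore centered.

### 2.3. Combinatorial Benchmark

A *count* is a function $F\colon\mathbb R^n\to\mathbb N$ with finitely many values and $F(0)=0$, whose sublevel sets are finite unions of subspaces. Put
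$$V_F(y)=\min_x\big[\|y-Ax\|^2+F(x)\big].$$
For $F=\|\cdot\|_0$, this problem is best subset selection, and we write $V_0$ for $V_F$. Other weights on the count are obtained by rescaling $y$.

**Definition 2.** The *gap* of a model for $F$ is the least $b\ge1$ such that $V_F\le V\le bV_F$ on $\mathbb R^d$. It is $\infty$ if no such $b$ exists.

**Definition 3.** A noise vector $\varepsilon\in\mathbb R^d$ is *admissible* if
$$\langle\varepsilon,Ax\rangle^2\le\tfrac12\|x\|_0\|Ax\|^2\qquad(x\in\mathbb R^n).$$

Equivalently, the projection of $\varepsilon$ onto the span of any $j$ columns has squared norm at most $j/2$. This is the usual deterministic condition in the analysis of best subset selection. Gaussian noise whose variance is a small multiple of $1/\log n$ satisfies it with high probability.

If $y=Ax_0+\varepsilon$ with $\varepsilon$ admissible, then $2\langle\varepsilon,Az\rangle\le\|z\|_0+\frac12\|Az\|^2$ for all $z$. Taking $z=x-x_0$ gives
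$$\|y-Ax\|^2+\|x\|_0\ \ge\ \|\varepsilon\|^2-\|x_0\|_0+\tfrac12\|A(x-x_0)\|^2 . \tag{3}$$

The next statement collects standard properties of the convex envelope (cf. [7]). Appendix A gives a proof.

**Proposition 1.** *Let $R_F(x)=\frac12\sup_y[V_F(y)-\|y-Ax\|^2]$. Then $R_F\ge0$, $R_F(0)=0$, and $R_F+\frac12\|A\cdot\|^2$ is convex. Problem (2) with $R=R_F$ has value $V_F$.*

*For $F=\|\cdot\|_0$, every minimizer $\hat x$ of this convex problem has the following properties.*

*a) If $y=Ax_0+\varepsilon$ with $\varepsilon$ admissible, then $\|A\hat x-Ax_0\|^2\le4\|x_0\|_0$.*

*b) For almost every $y$, $\|y-A\hat x\|^2+c_A(A\hat x)=V_0(y)$.*

## 3. Structure of GME-MI Models

### 3.1. Reduction to the Data Space

The following lemma is our only use of the form of the penalty. It says that the subtracted function can be steep only where the penalty is large.

**Lemma 1.** *For every GME-MI model there are a convex function $\phi\colon\operatorname{ran}A\to\mathbb R$ and a convex function $H\colon\mathbb R^d\to\mathbb R$ with a $1$-Lipschitz gradient such that, for all $w\in\operatorname{ran}A$,*
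$$\bar R(w):=\inf_{Ax=w}R(x)=\phi(w)-H(w)\ \ge\ \tfrac12\|\nabla H(w)\|^2 . \tag{4}$$

*Proof.* By (1), $\sqrt\lambda BL=UA$ for a matrix $U$ with $\|U\|_{\rm op}\le1$. Define
$$\phi(w)=\inf_{Ax=w}\lambda\psi(Lx),\qquad \chi(z)=\inf_{\sqrt\lambda Bv=z}\lambda\psi(v).$$
Since $\psi$ is bounded below, these functions are finite and convex on $\operatorname{ran}A$ and $\operatorname{ran}B$, respectively. They are therefore continuous there. Set $\chi=\infty$ outside $\operatorname{ran}B$, and let
$$H(w)=\min_z\big[\chi(z)+\tfrac12\|Uw-z\|^2\big].$$
Then $R(x)=\lambda\psi(Lx)-H(Ax)$, which gives the equality in (4).

By Fact 1(a), $H$ is convex and has the $1$-Lipschitz gradient $\nabla H(w)=U^\top(Uw-p)$, where $p=\operatorname{prox}_\chi(Uw)$. The function minimized in the definition of $H(w)$ is $1$-strongly convex. Evaluating it at $z=Uw$ gives
$$\chi(Uw)\ge H(w)+\tfrac12\|Uw-p\|^2\ge H(w)+\tfrac12\|\nabla H(w)\|^2.$$
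Finally, $\phi(w)\ge\chi(Uw)$, because $\sqrt\lambda BLx=Uw$ whenever $Ax=w$. ∎

A *fit* of $y$ is a minimizer $\hat y$ of $\|y-w\|^2+2\bar R(w)$ over $w\in\operatorname{ran}A$. The minimum equals $V(y)$. If $\hat x$ solves (2), then $A\hat x$ is a fit.

Since $\bar R$ is continuous and nonnegative, fits exist even when the infimum in (2) is not attained. For the same reason, the set-valued map from $y$ to its fits is locally bounded and has a closed graph. A centered model has $R(0)=0$, and hence $V(0)=0$.

**Lemma 2.** *Let $y,g\in\mathbb R^d$ and $\delta\ge0$.*

*a) If $\hat y_\theta$ is any fit of $y+\theta g$ for each $\theta\in[0,\delta]$, then*
$$V(y+\delta g)-V(y)=2\int_0^\delta\langle y+\theta g-\hat y_\theta,\,g\rangle\,d\theta .$$

*b) $\|\nabla H(y)\|\le\sqrt{2V(y)}$. Consequently, $H(y)-H(z)\le\sqrt{2V(y)}\,\|y-z\|$ for all $z$.*

*Proof.* a) The function
$$\|y\|^2-V(y)=\max_w\big[2\langle y,w\rangle-\|w\|^2-2\bar R(w)\big]$$
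is finite and convex, and $2\hat y$ is a subgradient at $y$ for every fit $\hat y$. A finite convex function on a line is the integral of any selection of its subgradients. This gives the formula.

b) Let $\hat y$ be a fit of $y$. By (4) and the Lipschitz property,
$$\|\nabla H(y)\|\le\sqrt{2\bar R(\hat y)}+\|y-\hat y\|\le\sqrt{2V(y)}.$$
The second claim follows from the convexity of $H$. ∎

### 3.2. An Almost Convex Potential

Define $\Phi=V+4H$. The error term in the next lemma involves only the residuals, and not the size of $V$.

**Lemma 3.** *Let $\bar y=\sum_jp_jy_j$ be a convex combination, and let $y_j+e_j$ be a fit of $y_j$. Then*
$$\Phi(\bar y)\le\sum_jp_j\Phi(y_j)+2\sum_jp_j\|e_j\|^2 .$$

*Proof.* Put $\bar e=\sum_jp_je_j$ and $\Gamma=\sum_jp_jH(y_j)-H(\bar y)$. Use $\bar y+\bar e\in\operatorname{ran}A$ as a candidate fit of $\bar y$. The convexity of $\phi$ and of $\|\cdot\|^2$ gives
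$$V(\bar y)\le\sum_jp_jV(y_j)+2\Big[\sum_jp_jH(y_j+e_j)-H(\bar y+\bar e)\Big].$$
By Fact 1(b),
$$H(y_j+e_j)\le H(y_j)+\langle\nabla H(y_j),e_j\rangle+\tfrac12\|e_j\|^2,\qquad H(\bar y+\bar e)\ge H(\bar y)+\langle\nabla H(\bar y),\bar e\rangle.$$
Hence the bracket is at most
$$\Gamma+\sum_jp_j\Big[\langle\nabla H(y_j)-\nabla H(\bar y),e_j\rangle+\tfrac12\|e_j\|^2\Big]
\le\Gamma+\sum_jp_j\Big[\tfrac12\|\nabla H(y_j)-\nabla H(\bar y)\|^2+\|e_j\|^2\Big].$$
The first inequality of Fact 1(b), averaged over $j$, gives $\frac12\sum_jp_j\|\nabla H(y_j)-\nabla H(\bar y)\|^2\le\Gamma$. Therefore
$$V(\bar y)\le\sum_jp_jV(y_j)+4\Gamma+2\sum_jp_j\|e_j\|^2,$$
which is the claim. ∎

## 4. Lower Bound for Sparse Regression

Section 4.1 identifies a configuration that no centered model can handle. Section 4.2 realizes it with polynomially many columns, and Section 4.3 derives the lower bound.

### 4.1. Transversal Designs

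Let $s$ be a positive integer and $r=s^3$. Take orthonormal vectors $u_{ij}\in\mathbb R^d$ for $i\in[r]$ and $j\in[s]$, viewed as an array with $r$ rows. Define the row sums and the cone of *transversals* by
$$g_i=\sum_{j=1}^su_{ij},\qquad \mathcal T=\Big\{\theta\sum_{i=1}^r\epsilon_iu_{i,j_i}\ \Big|\ \theta\ge0,\ \epsilon_i\in\{0,\pm1\},\ j_i\in[s]\Big\}.$$

**Definition 4.** A matrix $A$ is an *$(s,k,\kappa)$-design* if, for some such array:

- (T1) every $y\in\mathcal T$ equals $Ax$ for some $x$ with $\|x\|_0\le k$;
- (T2) $\langle g_i,Ax\rangle^2\le2\kappa^{-1}\|x\|_0\|Ax\|^2$ for all $i$ and $x$.

Its *ratio* is $\Lambda=s\kappa/k$.

Thus transversals are sparse signals, while suitable multiples of the row sums are admissible noise.

**Example 1.** Let $d=rs$, and take as columns all elements of $\mathcal T$ with $\theta=1$. Each row of the array $Ax$ has at most $\|x\|_0$ nonzero entries. So $A$ is an $(s,1,1)$-design with ratio $d^{1/4}$. It has exponentially many columns.

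The next lemma shows that a model cannot both fit the transversals and reject the row sums.

**Lemma 4.** *Consider a centered model. Let $\delta>0$, $\beta\ge0$ and $E=\delta^2s$. Suppose that for every $y\in\mathcal T$:*

*i) some fit $\hat y$ of $y$ satisfies $\|y-\hat y\|^2\le\beta$;*

*ii) $V(y\pm\delta g_i)\ge V(y)+E/2$ for every $i$ and both signs.*

*Then $\beta\ge40^{-4}E$.*

*Proof.* We may assume $\beta\le E/8$. We build a transversal one row at a time, starting from $y^0=0$. Suppose that $y^{i-1}$ has one entry $\pm\delta s$ in each of its first $i-1$ rows and no other nonzero entries.

The $2s$ points $y^{i-1}\pm\delta s\,u_{ij}$ belong to $\mathcal T$. For a fixed sign, their mean over $j$ is $y^{i-1}\pm\delta g_i$. Apply Lemma 3 for each sign, and then use (ii) and the convexity of $H$:
$$\frac1{2s}\sum_{j,\pm}\Phi(y^{i-1}\pm\delta s\,u_{ij})\ \ge\ \frac12\sum_\pm\Phi(y^{i-1}\pm\delta g_i)-2\beta\ \ge\ \Phi(y^{i-1})+\frac E4 .$$
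Choose as $y^i$ one of these points whose potential is at least the average. The final point $y=y^r$ satisfies
$$\Phi(y)-\Phi(0)\ge s^3E/4,\qquad \|y\|=\delta s\sqrt r=s^2\sqrt E .$$

Write $\beta=\eta^4E$ with $0\le\eta\le1$. The segment from $0$ to $y$ lies in $\mathcal T$, and $V(0)=0$. Hence (i) and Lemma 2(a) give
$$V(y)\le2\sqrt\beta\,\|y\|=2\eta^2s^2E.$$
Lemma 2(b) then gives $H(y)-H(0)\le2\eta s^3E$. Therefore
$$s^3E/4\le2\eta^2s^2E+8\eta s^3E\le10\eta s^3E,$$
so $\eta\ge1/40$. ∎

### 4.2. Construction With Polynomially Many Columns

The idea is to force every sparse representation to encode its transversal through a network. One transversal occupies one label at each place of the network. Several entries in the same row force many labels, because the network expands. We use the following expander, whose existence is proved in Appendix B.

**Lemma 5.** *Let $\ell$ be a positive integer and $q=2^{12}\ell^2$. There are maps $h_1,\dots,h_{64}\colon[q]^2\to[q]$ with the following property. For every $\Omega\subset[q]^2$ with $|\Omega|\le\ell$, at least $56|\Omega|$ pairs $(j,a)\in[64]\times[q]$ satisfy $|\Omega\cap h_j^{-1}(a)|=1$.*

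**Lemma 6.** *There is an absolute constant $c>0$ such that, for all sufficiently large $n$, some integer matrix with $n$ columns and at most $n$ rows is an $(s,k,\kappa)$-design with ratio $\Lambda\ge c\,n^{1/227}$.*

*Proof.* Fix an integer $\tau\ge1$, and put
$$t=3\tau,\quad s=2^\tau,\quad r=2^t,\quad \kappa=56^t,\quad k=2\cdot64^t,\quad \ell=s\kappa .$$
Take $q$ and $h_1,\dots,h_{64}$ from Lemma 5.

*Step 1: the network.* Consider the complete binary tree of height $t$ with leaves $1,\dots,r$. A node $\nu$ at height $l$ carries the *registers* $(\nu,w)$, $w\in[64]^l$. In particular, each leaf carries one register.

Suppose $l\ge1$, and let $\nu',\nu''$ be the children of $\nu$. For each $w\in[64]^{l-1}$, place a *gate* with the two inputs $(\nu',w)$ and $(\nu'',w)$, and the 64 outputs $(\nu,wj)$, $j\in[64]$. There are at most $\frac{32}{31}64^t$ registers, and at most $1/64$ as many gates. Their total number is therefore at most $k$.

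The vector $x$ has a component $x_{v,a}$ for each register $v$ and label $a\in[q]$. It also has a component $x_{\gamma,\omega}$ for each gate $\gamma$ and label $\omega\in[q]^2$. For each gate $\gamma$, each of its 66 registers $v$, and each $a\in[q]$, consider the equation
$$x_{v,a}=\sum_{\omega:\ \pi_{\gamma,v}(\omega)=a}x_{\gamma,\omega}. \tag{5}$$
Here $\pi_{\gamma,v}(\omega)$ is $\omega_1$ for the first input, $\omega_2$ for the second input, and $h_j(\omega)$ for the $j$th output. Write these equations as $Cx=0$.

Define $Gx\in\mathbb R^{r\times s}$ from the leaf registers by
$$(Gx)_{ij}=x_{i,j}-x_{i,s+j}.$$
Our matrix is $A=\begin{bmatrix}G\\ MC\end{bmatrix}$, where the integer $M$ is chosen in Step 4. The vectors $u_{ij}$ are the coordinate vectors of the first block.

*Step 2: property (T1).* Let $y=\theta\sum_i\epsilon_iu_{i,j_i}$. Give leaf $i$ the label $j_i$, $s+j_i$, or $2s+1$, according as $\epsilon_i$ is $1$, $-1$, or $0$.

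Proceed up the tree. Each gate receives the pair $\omega$ of its input labels, and its $j$th output receives the label $h_j(\omega)$. At each register and gate, set the component of the assigned label to $\theta$ and all others to zero. Then $Cx=0$, $Ax=y$, and $\|x\|_0\le k$.

*Step 3: expansion.* We claim that
$$Cx=0\quad\Longrightarrow\quad\text{each row of }Gx\text{ has at most }\|x\|_0/\kappa\text{ nonzero entries.} \tag{6}$$
This is trivial if $\|x\|_0>\ell=s\kappa$, so assume $\|x\|_0\le\ell$.

For a gate $\gamma$, let $\Omega=\{\omega\mid x_{\gamma,\omega}\ne0\}$. Then $|\Omega|\le\ell$. By (5), each input of $\gamma$ has at most $|\Omega|$ nonzero components. If $|\Omega\cap h_j^{-1}(a)|=1$, the corresponding sum in (5) has exactly one nonzero term. By Lemma 5, the outputs of $\gamma$ therefore have at least $56|\Omega|$ nonzero components in total.

Let $N(\nu)$ be the number of nonzero components in the registers of the node $\nu$. Summing over the gates at $\nu$ gives $N(\nu)\ge56N(\nu')$ for either child $\nu'$. Hence
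$$\|x\|_0\ge N(\text{root})\ge\kappa N(i)$$
for each leaf $i$. Row $i$ of $Gx$ has at most $N(i)$ nonzero entries, which proves (6).

*Step 4: property (T2).* Let $x\ne0$ have support $S$. Let $x'$ be its orthogonal projection onto the subspace of vectors in $\ker C$ supported on $S$. The matrix $C$ is injective on the orthogonal complement of this subspace in $\mathbb R^S$. Since there are finitely many supports, a single constant $M_0$ satisfies
$$\|G(x-x')\|\le M_0\|Cx\|$$
for all $x$. Choose an integer $M\ge M_0\sqrt{s\kappa}$.

By (6), row $i$ of $Gx'$ is supported on a set $Z$ with $|Z|\le\|x\|_0/\kappa$. Outside $Z$, row $i$ of $Gx$ agrees with row $i$ of $G(x-x')$. Thus
$$|\langle g_i,Ax\rangle|\le\sqrt{\|x\|_0/\kappa}\,\|Gx\|+\kappa^{-1/2}\|MCx\|\le\sqrt{(\|x\|_0+1)/\kappa}\;\|Ax\| .$$
Since $\|x\|_0\ge1$, this gives (T2).

*Step 5: size.* We have $\ell\le2^{19\tau}$, so the number of columns is at most $kq^2\le2^{25+94\tau}$. Each gate contributes $q^2$ columns and $66q$ rows, and $rs\le q$. Hence there are no more rows than columns. The ratio is
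$$\Lambda=\tfrac12(343/256)^\tau\ge\tfrac12(4/3)^\tau .$$

Given $n$, take $\tau=\lfloor(\log_2n-25)/94\rfloor$ and append zero columns, which preserves (T1) and (T2). The claim follows from $\log_2(4/3)/94>1/227$. ∎

### 4.3. Polynomial Separation From the Benchmark

**Theorem 1.** *For all sufficiently large $n$, there are an integer matrix $A\in\mathbb R^{d\times n}$ with $d\le n$ and an integer $k\ge1$ such that every centered GME-MI model for $A$ has the following properties.*

*a) (Prediction error) There are $x_0$ with $\|x_0\|_0\le k$ and an admissible $\varepsilon$ such that every fit $\hat y$ of $Ax_0+\varepsilon$ satisfies*
$$\|\hat y-Ax_0\|^2\ge n^{1/230}\,k .$$

*b) (Approximation ratio) There is a nonempty open set of data $y$ on which every fit satisfies*
$$\|y-\hat y\|^2+c_A(\hat y)>n^{1/700}\,V_0(y).$$

*c) (Optimal value) The gap for $\|\cdot\|_0$ is at least $n^{1/230}$.*

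By Proposition 1, the convex envelope on the same matrix has error at most $4k$ in (a), ratio $1$ almost everywhere in (b), and gap $1$ in (c).

*Proof.* Let $A$ be the design of Lemma 6. We show that the three factors are at least constant multiples of $\Lambda$, $\Lambda^{1/3}$ and $\Lambda$, respectively. Since $\Lambda\ge cn^{1/227}$, this suffices.

a) Take $\delta=\sqrt\kappa/2$, so that $E=\delta^2s=\Lambda k/4$. By (T2), the vector $\theta g_i$ is admissible whenever $|\theta|\le\delta$. Let $\beta=40^{-4}E/2$.

Suppose that for every $x_0$ with $\|x_0\|_0\le k$ and every admissible $\varepsilon$, some fit satisfies $\|\hat y-Ax_0\|^2\le\beta$. By (T1), condition (i) of Lemma 4 holds. For $y\in\mathcal T$, apply Lemma 2(a) with these fits and $g=\pm g_i$. Since $\|g_i\|^2=s$, we obtain
$$V(y\pm\delta g_i)-V(y)\ge E-2\delta\sqrt{s\beta}=E-2\sqrt{E\beta}\ge E/2 .$$
So condition (ii) holds as well, and Lemma 4 contradicts the choice of $\beta$.

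b) Let $\rho\ge1$, and suppose that every $y$ has a fit with
$$\|y-\hat y\|^2+c_A(\hat y)\le\rho V_0(y). \tag{7}$$
Take $\delta=\sqrt\kappa/(24\rho)$, so that $E=\Lambda k/(576\rho^2)$. If $E<k$, then $\rho^3\ge\rho^2>\Lambda/576$. Assume from now on that $E\ge k$.

Let $y=Ax_0\in\mathcal T$ with $\|x_0\|_0\le k$. Since $V_0(y)\le k$, condition (i) holds with $\beta=\rho k$.

For $|\theta|\le\delta$, we have $V_0(y+\theta g_i)\le k+E\le2E$. A fit of $y+\theta g_i$ that satisfies (7) can therefore be written as $y+Az$, where
$$\|z\|_0\le2\rho E+k\le3\rho E,\qquad \|Az\|^2\le\big(\sqrt{2\rho E}+\sqrt E\big)^2\le6\rho E .$$
By (T2), $|\langle g_i,Az\rangle|\le6\rho E/\sqrt\kappa$. Lemma 2(a) now gives
$$V(y\pm\delta g_i)-V(y)\ge E-12\delta\rho E/\sqrt\kappa=E/2.$$
Lemma 4 yields $\rho k\ge40^{-4}E$, that is, $\rho^3\ge40^{-4}\Lambda/576$.

For large $n$, the value $\rho=n^{1/700}$ violates this bound, so some $y$ has no fit that satisfies (7). The set of data that do have such a fit is closed. Indeed, fits are locally bounded with a closed graph, $c_A$ is lower semicontinuous, and $V_0$ is continuous. Its complement is the required open set.

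c) Suppose $V_0\le V\le bV_0$, and take $\delta$ and $E$ as in (a). For $y\in\mathcal T$, we have $V(y)\le bk$, so condition (i) holds with $\beta=bk$. By (3),
$$V(y\pm\delta g_i)\ge V_0(y\pm\delta g_i)\ge E-k .$$
If $(b+1)k\le E/2$, then condition (ii) holds, and Lemma 4 gives $bk\ge40^{-4}E$. Otherwise $2bk>E/2$. In both cases $b\ge40^{-4}\Lambda/4$. ∎

**Remark 1 (Scope).** Theorem 1 concerns a specially constructed matrix, and part (a) concerns worst-case admissible noise. It is not a lower bound on the Gaussian risk. We have not optimized the exponents. With no limit on the number of columns, the same proof applied to Example 1 gives a factor $\Omega(d^{1/4})$ in (a) and (c).

**Remark 2 (Role of centering).** The proof uses only data in a ball that does not depend on the model. A bound of this kind in (a) or (b) cannot hold for all uncentered models.

To see this, let $F=\|\cdot\|_0$ and $\varrho>0$. Take $Lx=(x,0)$, $B=[A\ \ 0]$, $\lambda=1$, and
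$$\psi(x,\xi)=\max\big\{R_F(x)+\tfrac12\|Ax\|^2+\tfrac12\varrho^2-\xi,\ \ \varrho\|Ax\|\big\}.$$
The first term dominates at $\xi=0$, and the second is the infimum over $\xi$. Hence
$$R(x)=R_F(x)+\tfrac12\varrho^2+\tfrac12\max\{\|Ax\|-\varrho,0\}^2 .$$
The fits of the convex envelope have norm at most $\|y\|$ by Appendix A. This model therefore has the same fits whenever $\|y\|\le\varrho$. Its seed contains the envelope itself, so it offers no computational advantage.

## 5. Sharp Gap for Jumps and Kinks

Let $A=I$, and let $D\in\mathbb R^{(n-1)\times n}$ be the first-order difference matrix. The one-dimensional TGV penalty used in [1, Section 5.2] is
$$\mathrm{TGV}_\alpha(x)=\min_\sigma\big[\alpha\|Dx-\sigma\|_1+(1-\alpha)\|D^\top\sigma\|_1\big],\qquad\alpha\in(0,1).$$
It is a convex surrogate for the count of jumps and kinks
$$F(x)=\min_\sigma\big[\|Dx-\sigma\|_0+\|D^\top\sigma\|_0\big]. \tag{8}$$

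Fix a minimizing $\sigma$ in (8). A *break* is an edge $\{i,i+1\}$ with $(Dx-\sigma)_i\ne0$, or an index $i$ with $(D^\top\sigma)_i\ne0$. There are exactly $F(x)$ breaks, and $x$ is affine on every interval that contains none of them.

**Theorem 2.** *Let $A=I$ and $n\ge16$, and let $F$ be the count (8).*

*a) Every GME-MI model, centered or not, has gap at least $500^{-2}(\lfloor\log_4n\rfloor-1)$.*

*b) Some centered GME-MI model has gap at most $18\lceil\log_2n\rceil$.*

*c) If $\psi\circ L=\mathrm{TGV}_\alpha$ and $\psi\ge0$, the gap is at least $n/20$ for all $\alpha$, $\lambda$ and $B$ satisfying (1).*

*Proof.* Parts (b) and (c) are proved in Appendices C and D. For (a), suppose that $V_F\le V\le bV_F$. Put $J=\lfloor\log_4n\rfloor-1$ and $T=4^J$. We may assume $b\le J$.

The steps $a_t=\mathbf 1_{[t]}$, with $a_0=0$, satisfy $F(a_t)\le1$. Hence $V(a_t)\le b$. Their fits have squared residual at most $b$, and Lemma 2(b) gives $\|\nabla H(a_t)\|\le\sqrt{2b}$.

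For $0\le t<T$, define the convex combination
$$\bar y_t=2^{-J}a_t+\sum_{j=1}^J2^{-j}a_{t+4^j}=a_t+\sum_{j=1}^J2^{-j}\mathbf 1_{(t,\,t+4^j]} .$$
Direct expansion gives
$$\|\bar y_t-a_t\|^2=\sum_{i,j=1}^J2^{-|i-j|}\le3J.$$

We first bound $V_F(\bar y_t)$ from below. The $J$ intervals $(t+\frac12 4^j,\ t+\frac32 4^j]$ are disjoint and lie in $[n]$. On the $j$th interval, $\bar y_t$ is constant on each half, with a jump of height $h=2^{-j}$ between the halves. Each half has $l=4^j/2\ge2$ points. Least-squares projection shows that the squared distance to the affine functions on this interval is
$$\frac{h^2l}{2}\cdot\frac{l^2-1}{4l^2-1}\ge\frac1{20}.$$
On each interval, any $x$ therefore pays either one break or squared error at least $1/20$. Thus $V(\bar y_t)\ge V_F(\bar y_t)\ge J/20$.

Now apply Lemma 3 to $\bar y_t$, and use $H(\bar y_t)\ge H(a_t)-\sqrt{2b}\sqrt{3J}$. We obtain
$$\frac J{20}\le3b+4\sqrt{6bJ}+4\sum_{j=1}^J2^{-j}\big[H(a_{t+4^j})-H(a_t)\big]. \tag{9}$$
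The differences in (9) telescope when averaged over $t$. By Lemma 2(b),
$$\frac1T\sum_{t=0}^{T-1}\big[H(a_{t+4^j})-H(a_t)\big]=\frac1T\sum_{t=0}^{4^j-1}\big[H(a_{T+t})-H(a_t)\big]\le\frac{4^j}{T}\sqrt{2bT}=4^j2^{-J}\sqrt{2b}.$$
Averaging (9) therefore gives
$$J/20\le3b+4\sqrt{6bJ}+8\sqrt{2b}\le25\sqrt{bJ},$$
so $b\ge J/500^2$. ∎

**Remark 3.** Theorem 2 concerns optimal values, and it makes no claim about estimation error. If the lower comparison is weakened to $aV_F\le V$ with $0<a\le1$, the same proof gives $b\ge a^2J/500^2$.

## 6. Conclusion

We studied how far the GME-MI framework can be improved through the choice of its seed. For the count of jumps and kinks, a better seed reduces the gap from $\Omega(n)$ to order $\log n$, and no seed reduces it further. For sparse regression on the matrices constructed here, every centered model loses a polynomial factor that the convex envelope avoids. Both limits come from inequality (4), which ties the slope of the subtracted envelope to the height of the penalty. The optimal exponent in Theorem 1, and the corresponding question for Gaussian noise, remain open.

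## Appendix A. Proof of Proposition 1

The function $R_F+\frac12\|A\cdot\|^2$ is a supremum of affine functions, so it is convex. Taking $y=Ax$ in the definition gives $R_F\ge0$. The definition of $V_F$ gives $2R_F\le F$, and in particular $R_F(0)=0$. Hence
$$V_F(y)\le\|y-Ax\|^2+2R_F(x)\le\|y-Ax\|^2+F(x),$$
so the convex problem attains its minimum and has value $V_F$.

Let $F=\|\cdot\|_0$, and let $P_S$ be the projection onto the span of the columns in $S$. As in Lemma 2(a), $2A\hat x$ is a subgradient at $y$ of
$$\|y\|^2-V_0(y)=\max_S\big[\|P_Sy\|^2-|S|\big].$$
This is a maximum of finitely many differentiable convex functions. Thus $A\hat x$ is a convex combination of the best subset fits $P_Sy$, and in particular $\|A\hat x\|\le\|y\|$.

For admissible noise, $V_0(y)\le\|\varepsilon\|^2+\|x_0\|_0$. By (3), every best subset fit lies within squared distance $4\|x_0\|_0$ of $Ax_0$. The same holds for their convex combinations, which proves (a).

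A finite convex function is differentiable almost everywhere. At such a point all these fits coincide, which proves (b). ∎

## Appendix B. Proof of Lemma 5

Choose all values $h_j(\omega)$ independently and uniformly in $[q]$. Fix $\Omega$ with $|\Omega|=m$, where $1\le m\le\ell$, and reveal the $64m$ values on $\Omega$ one at a time. Call a value a *repeat* if it equals an earlier value of the same map. Conditionally on the past, each value is a repeat with probability at most $\ell/q$.

The number of values that are not unique within their map is at most twice the number of repeats. The required property can therefore fail for $\Omega$ only if there are at least $4m$ repeats. This has probability at most
$$\binom{64m}{4m}(\ell/q)^{4m}\le(16e\ell/q)^{4m}.$$
There are at most $q^{2m}$ sets of size $m$, and $(16e\ell)^4/q^2<1/4$. The total failure probability is less than $\sum_{m\ge1}4^{-m}<1$. ∎

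## Appendix C. Proof of Theorem 2(b)

Bisect $[n]$ recursively into singletons, using at most $\lceil\log_2n\rceil$ levels of splits. Let $\mathcal P_S$ be the space of vectors that are affine on the interval $S$ and zero outside it. For each split $S=S'\cup S''$, let $\mathcal W_S$ be the orthogonal complement of $\mathcal P_S$ in $\mathcal P_{S'}+\mathcal P_{S''}$. Then $\dim\mathcal W_S\le2$, and $\mathbb R^n$ is the orthogonal sum of $\mathcal P_{[n]}$ and all the spaces $\mathcal W_S$.

Take an orthonormal basis adapted to this sum that includes the normalized constant vector. Let the other $n-1$ basis vectors be the rows of $W$.

Each row of $W$ consists of at most two affine pieces and is zero elsewhere. Choose $\sigma_i$ to be the slope of the piece containing $i$, and zero outside the pieces. This gives at most three jumps and three kinks, so $F\le6$ on each row. The count $F$ is subadditive, and it is unchanged by nonzero scaling and by adding constants. Hence $F(x)\le6\|Wx\|_0$.

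Conversely, $x$ is orthogonal to $\mathcal W_S$ unless $S$ contains a break. Each break lies in at most one interval per level, so
$$\|Wx\|_0\le2\lceil\log_2n\rceil F(x)+1.$$
If $F(x)=0$, then $x$ is constant and $Wx=0$. Altogether,
$$F(x)\le6\|Wx\|_0\le18\lceil\log_2n\rceil F(x). \tag{10}$$

Take $L=W$, $B=I$, $\lambda=1$ and $\psi=\sqrt6\,\|\cdot\|_1$. This model is centered and satisfies (1). Its penalty is $R(x)=\sum_i\mu((Wx)_i)$, where $\mu(u)=\sqrt6\,|u|-u^2/2$ for $|u|\le\sqrt6$ and $\mu(u)=3$ otherwise. Since
$$\min_u\big[(z-u)^2+2\mu(u)\big]=\min\{z^2,6\},$$
we have $V(y)=\min_x[\|y-x\|^2+6\|Wx\|_0]$. The claim follows from (10). ∎

## Appendix D. Proof of Theorem 2(c)

Suppose $V_F\le V\le bV_F$, and put $\alpha_*=\min\{\alpha,1-\alpha\}$. In Lemma 1, we have $\phi=\lambda\,\mathrm{TGV}_\alpha$, $H\ge0$ and $H(0)=0$.

Let $y$ be a unit eigenvector of $D^\top D$ for the eigenvalue $4\sin^2(\pi/(2n))\le\pi^2/n^2$. It is orthogonal to the constants, so $V_F(y)=1$. Both $\|Dy\|_1$ and $\|D^\top Dy\|_1$ are at most $\pi/\sqrt n$. Using $\sigma=0$ or $\sigma=Dy$, we obtain
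$$1\le V(y)\le2\phi(y)\le2\pi\lambda\alpha_*/\sqrt n . \tag{11}$$

Next, let $z=\mathbf 1_{\{2\}}$, so that $F(z)\le2$. For every $\sigma$,
$$4=\|D^\top Dz\|_1\le2\|Dz-\sigma\|_1+\|D^\top\sigma\|_1,$$
and hence $\phi(z)\ge2\lambda\alpha_*$.

A fit $w$ of $\theta z$ satisfies $\|w-\theta z\|^2+2\bar R(w)\le2b$. By (4) and the convexity of $H$,
$$\phi(w)=\bar R(w)+H(w)\le b+\sqrt{2b}\,\|w\| .$$
Divide by $\theta$ and let $\theta\to\infty$. Since $\phi$ is a seminorm and $w/\theta\to z$, this gives $\phi(z)\le\sqrt{2b}$. Combining with (11), we obtain $\sqrt{2b}\ge\sqrt n/\pi$, so $b\ge n/20$. ∎

## References

[1] H. Kuroda, A convex-nonconvex framework for enhancing minimization induced penalties, arXiv:2407.14819 (2024).

[2] I. Selesnick, Sparse regularization via convex analysis, IEEE Trans. Signal Process. 65 (2017).

[3] A. Lanza, S. Morigi, I. Selesnick, F. Sgallari, Sparsity-inducing nonconvex nonseparable regularization for convex image processing, SIAM J. Imaging Sci. 12 (2019).

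[4] J. Abe, M. Yamagishi, I. Yamada, Linearly involved generalized Moreau enhanced models and their proximal splitting algorithm under overall convexity condition, Inverse Problems 36 (2020).

[5] K. Bredies, K. Kunisch, T. Pock, Total generalized variation, SIAM J. Imaging Sci. 3 (2010).

[6] E. Soubies, L. Blanc-Féraud, G. Aubert, A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem, SIAM J. Imaging Sci. 8 (2015).

[7] M. Carlsson, On convex envelopes and regularization of non-convex functionals without moving global minima, J. Optim. Theory Appl. 183 (2019).

[8] T. Furuhashi, H. Kuroda, M. Yukawa, Q. Zhao, H. Hontani, T. Yokota, Nonconvex latent optimally partitioned block-sparse recovery via log-sum and minimax concave penalties, arXiv:2603.01304 (2026).

[9] Y. Zhang, M. J. Wainwright, M. I. Jordan, Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators, Electron. J. Stat. 11 (2017).

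[10] J. Kelner, F. Koehler, R. Meka, D. Rohatgi, On the power of preconditioning in sparse linear regression, Proc. FOCS (2021).

[11] M. Celentano, A. Montanari, Fundamental barriers to high-dimensional regression with convex penalties, Ann. Statist. 50 (2022).

[12] B. Tan, A. Yang, C. Rush, Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs, arXiv:2608.07432 (2026).

[13] Z. Fan, L. Guan, Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs, Ann. Statist. 46 (2018).

[14] D. Foster, H. Karloff, J. Thaler, Variable selection is hard, Proc. COLT (2015).

[15] S. Arora, L. Babai, J. Stern, Z. Sweedyk, The hardness of approximate optima in lattices, codes, and systems of linear equations, J. Comput. System Sci. 54 (1997).

[16] I. Dinur, G. Kindler, R. Raz, S. Safra, Approximating CVP to within almost-polynomial factors is NP-hard, Combinatorica 23 (2003).

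[17] M. Sipser, D. A. Spielman, Expander codes, IEEE Trans. Inform. Theory 42 (1996).

[18] N. Kalton, S. V. Konyagin, L. Veselý, Delta-semidefinite and delta-convex quadratic forms in Banach spaces, Positivity 12 (2008).

[19] B. K. Alpert, A class of bases in $L^2$ for the sparse representation of integral operators, SIAM J. Math. Anal. 24 (1993).

[20] C.-H. Zhang, Nearly unbiased variable selection under minimax concave penalty, Ann. Statist. 38 (2010).

[21] H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer (2017).
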